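# Entropy Regularized Wasserstein Barycenters of Non-Gaussian Forecasts: Dimension-Free Error Bounds for the Gaussian Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy regularized Wasserstein barycenter of Gaussian forecasts is known to be Gaussian. We extend this result to an inequality for any finite number of forecasts on $\mathbb R^d$ with finite second moments. Each forecast is compared with its own Gaussian benchmark. The benchmark variance matrices need not commute, and their eigenvalues lie in an interval $[a,b]\subset(0,\infty)$. First, we show that the Kullback-Leibler divergence of the barycenter from that of the benchmarks is at most $b/(a+\gamma/2)$ times the average divergence of the inputs, where $\gamma>0$ is the regularization parameter. This constant does not depend on the dimension or the number of forecasts, and it stays bounded as $\gamma\to0$. Second, we prove a version that is finite for all such inputs, including discrete ones, in which part of each input's error is measured in Wasserstein distance. Lastly, we show that the first constant is optimal up to an absolute factor, and that the order $1/\gamma$ of the Wasserstein term is optimal as $\gamma\to0$.

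Key words: Entropy regularization, Wasserstein barycenter, Kullback-Leibler divergence, stability, density forecasting.

JEL codes: C53, C65

## 1 Introduction

This paper studies how the entropy regularized Wasserstein barycenter combines forecasts that are not Gaussian. Cumings-Menon and Shin (2020) propose this barycenter as a forecast combination method. Their main theorem shows that the barycenter of two Gaussian densities is Gaussian and identifies its mean and variance. Del Barrio and Loubes (2020) obtain the corresponding result for any finite number of Gaussians. Reported forecasts, however, may be skewed, fat-tailed or discrete, and these theorems say nothing about the combined density in such cases.

We remove the Gaussian assumption on the inputs. For any forecasts with finite second moments, we bound the Kullback-Leibler (KL) divergence of their barycenter from the density given by the Gaussian formula. The bound is linear in the inputs' discrepancies from Gaussian benchmarks, so the earlier characterization is the case in which it equals zero. The benchmarks may have arbitrary positive definite variance matrices, and the constants involve only their extreme eigenvalues and $\gamma$. When the discrepancies are measured in KL divergence alone, the constant is bounded uniformly in $\gamma$. We are not aware of an earlier bound for this barycenter, around Gaussians with general variance matrices, that is uniform in both the dimension and the regularization.

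Section 2 defines the barycenter and reviews what is known about it. Section 3 states the main theorem and discusses its implications for forecast combination. Section 4 examines the optimality of the constants, and Section 5 describes what remains open. The main theorem is proved in the Appendix.

## 2 Regularized Wasserstein barycenter for general forecasts

Agent $i\in\{1,\dots,N\}$ reports a distribution $p_i\in\mathcal P_2$, where $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moments. The weights $\lambda_i>0$ sum to one. We use the same symbol for a distribution and its density, and we write $\varepsilon:=\gamma/2>0$ throughout.

### 2.1 Definition of the barycenter

Let $\Omega(q,p)$ be the set of couplings with first marginal $q$ and second marginal $p$. The regularized squared Wasserstein distance is

$$W_{2,\gamma}^2(q,p)=\inf_{\varphi\in\Omega(q,p)}\int|x-y|^2\,d\varphi+\gamma\int\varphi\log\varphi ,$$

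and $W_2^2$ denotes the same infimum without the entropy term. Cumings-Menon and Shin (2020) combine forecasts by minimizing $\sum_i\lambda_iW^2_{2,\gamma}(q,p_i)$ over $q$.

Let $k$ be the density of $N(0,\varepsilon I)$ and put $R_i(dx,dy):=k(x-y)\,dx\,p_i(dy)$. If $p_i$ has a density with finite entropy, then for $\varphi\in\Omega(q,p_i)$,

$$\int|x-y|^2d\varphi+\gamma\int\varphi\log\varphi=\gamma\,\mathrm{KL}(\varphi\|R_i)+\gamma\int p_i\log p_i-\frac{\gamma d}{2}\log(\pi\gamma).$$

Their barycenter is therefore

$$\overline p=\arg\min_q\sum_{i=1}^N\lambda_i\inf_{\varphi\in\Omega(q,p_i)}\mathrm{KL}(\varphi\|R_i).\tag{1}$$

We take Eqn (1) as the definition, because it remains meaningful when the inputs have no densities.

### 2.2 The Gaussian formula

Let $g_i=N(\mu_i,S_i)$ with $S_i$ positive definite, and define

$$C_i(S):=\left(S^{1/2}S_iS^{1/2}+\tfrac{\varepsilon^2}{4}I\right)^{1/2}-\tfrac{\varepsilon}{2}I .$$

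Del Barrio and Loubes (2020, Proposition 3.1 and Theorem 3.2) show that the barycenter of $g_1,\dots,g_N$ is $g_B:=N(\mu_B,S_B)$, where $\mu_B=\sum_i\lambda_i\mu_i$ and $S_B$ is the unique positive definite solution of

$$S_B=\varepsilon I+\sum_{i=1}^N\lambda_iC_i(S_B).\tag{2}$$

See also Janati et al. (2020) for univariate inputs, and Mallasto et al. (2020) for a related problem restricted to Gaussian candidates.

For $N=2$ and $\lambda_1=\lambda$, this agrees with Cumings-Menon and Shin (2020). Indeed, the matrices $T_i=S_B^{-1/2}(C_i(S_B)+\varepsilon I)S_B^{-1/2}$ satisfy $\lambda T_1+(1-\lambda)T_2=I$ and $S_B=T_i^{-1}(S_i+\varepsilon T_i)T_i^{-1}$. These are their equations, with $V=\varepsilon(T_2-T_1)$.

### 2.3 Existing results beyond the Gaussian case

Chizat (2023) proves KL stability bounds for a family of barycenters that includes this one. They apply around arbitrary inputs, which ours do not, but they require a compact domain and their constants diverge as the regularization vanishes. Carlier et al. (2024) prove Hölder stability in $W_2$ for unregularized barycenters on compact sets, under regularity assumptions. Chiarini et al. (2024) bound the KL divergence between two entropic transport plans by a KL term plus a term of order $W_2^2/\gamma$, assuming a semiconcave potential. Their result concerns plans with prescribed marginals, and its right-hand side also diverges as $\gamma\to0$.

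Two special cases of the type of inequality we seek are classical. For $N=1$ the barycenter is $p_1*k$, and the inequality is the contraction of KL divergence under Gaussian smoothing. For $\gamma=0$ and a single benchmark common to all inputs, it follows from convexity along barycenters (Agueh and Carlier, 2011). Neither argument covers different variance matrices for different forecasters, which is the setting of Eqn (2).

## 3 Analytical results: The error of the Gaussian formula

The next theorem compares the barycenter of arbitrary forecasts with the barycenter of freely chosen Gaussian benchmarks.

**Theorem 1:** *Let $N,d\ge1$, $\gamma>0$ and $p_1,\dots,p_N\in\mathcal P_2$. Let $g_i=N(\mu_i,S_i)$ be any Gaussians with $aI\le S_i\le bI$, where $0<a\le b$, and put $\kappa:=b/a$. The barycenter $\overline p$ exists, is unique, has a smooth positive density, and has mean $\sum_i\lambda_i\int y\,dp_i$. It satisfies*

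$$\mathrm{KL}(\overline p\,\|\,g_B)\le\frac{b}{a+\gamma/2}\sum_{i=1}^N\lambda_i\,\mathrm{KL}(p_i\|g_i).\tag{3}$$

*Also, for any $r_1,\dots,r_N\in\mathcal P_2$,*

$$\mathrm{KL}(\overline p\,\|\,g_B)\le2\kappa\sum_{i=1}^N\lambda_i\left[\mathrm{KL}(r_i\|g_i)+3\kappa^2\left(\frac1\gamma+\frac1{2b}\right)W_2^2(p_i,r_i)\right].\tag{4}$$

Setting $p_i=g_i$ in (3) gives $\overline p=g_B$, which is the characterization of Cumings-Menon and Shin (2020) and del Barrio and Loubes (2020).

The Appendix proves a stronger form of (3) that also controls the score of $\overline p$. The proof first changes coordinates so that each Gaussian optimal coupling adds independent noise to a standard normal vector. It then establishes an entropy inequality for every subset of coordinates. Integrating over a nested family of subsets gives all coordinates the same weight, and the terms of unknown sign then cancel by the first-order condition of (1). For (4), we apply the same inequalities at an intermediate point between the barycenter and each input.

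Three ideas in this argument have precedents. Chewi and Pooladian (2023) apply opposite functional inequalities to the two conditional distributions of an entropic coupling. The intermediate point is the entropic interpolation (Léonard, 2013), and our subset inequality is close in spirit to the matrix displacement convexity of Shenfeld (2023). Replacing $p_i$ by $r_i$ uses the standard gluing method, as in Chiarini et al. (2024).

**Remark 1 (on location and dispersion).** Suppose that $g_i$ has the same mean and variance as $p_i$. Then $\overline p$ has mean exactly $\mu_B$. If $\overline S$ is its variance matrix, then

$$\mathrm{KL}(\overline p\|g_B)=\mathrm{KL}\big(\overline p\,\|\,N(\mu_B,\overline S)\big)+\tfrac12\left[\mathrm{Tr}(S_B^{-1}\overline S)-d-\log\det(S_B^{-1}\overline S)\right].$$

Both terms are nonnegative. Theorem 1 thus bounds both the non-normality of the combined density and the error made by computing its variance from Eqn (2).

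**Remark 2 (on the log score).** The left-hand side of (3) is the expected loss in log predictive score, under $\overline p$, from reporting $g_B$ instead of $\overline p$. It is at most $\kappa\sum_i\lambda_i\mathrm{KL}(p_i\|g_i)$ for all $\gamma>0$ simultaneously. The guarantee therefore also holds when $\gamma>0$ is selected from past data.

**Remark 3 (on discrete forecasts).** If some $p_i$ is discrete, the right-hand side of (3) is infinite. In contrast, (4) with $r_i=g_i$ is finite for all inputs in $\mathcal P_2$. Other choices of $r_i$ separate a departure from normality, whose coefficient does not depend on $\gamma$, from a small displacement of mass.

**Simple example.** Suppose forecaster $i$ holds the belief $r_i$ but reports the distribution $p_i$ of the outcome rounded to the grid $\delta\mathbb Z^d$. Then $W_2^2(p_i,r_i)\le d\delta^2/4$, so

$$\mathrm{KL}(\overline p\|g_B)\le2\kappa\sum_i\lambda_i\mathrm{KL}(r_i\|g_i)+\frac32\kappa^3d\,\delta^2\left(\frac1\gamma+\frac1{2b}\right).$$

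## 4 On the optimality of the constants

Let $K^\star(a,b,\gamma)$ be the smallest number that can replace $b/(a+\gamma/2)$ in (3) for all $N$, $d$, weights, inputs, and benchmarks with $aI\le S_i\le bI$.

**Theorem 2:** *For all $0<a\le b$ and $\gamma>0$,*

$$\frac1{36}\cdot\frac{b}{a+\gamma/2}\le K^\star(a,b,\gamma)\le\frac b{a+\gamma/2},$$

*with equality on the right when $a=b$. Also, for fixed $a,b$ and all sufficiently small $\gamma$, any bound of the form*

$$\mathrm{KL}(\overline p\|g_B)\le\sum_i\lambda_i\left[K_1\mathrm{KL}(r_i\|g_i)+K_2W_2^2(p_i,r_i)\right]$$

*that is valid under the assumptions of Theorem 1 has $K_2\ge1/(20\gamma)$.*

**Proof:** The upper bound is (3). For $N=d=1$, $g_1=N(0,b)$ and $p_1=N(1,b)$, we have $g_B=N(0,b+\varepsilon)$ and $\overline p=N(1,b+\varepsilon)$. Hence $K^\star\ge b/(b+\varepsilon)$, which settles the case $a=b$.

Put $s_1=4b/9$ and $s_2=4a+2\varepsilon$. If $s_1<s_2$, then $b+\varepsilon<9(a+\varepsilon)$, and the same example gives the lower bound. Otherwise, take two equally weighted forecasts in dimension two, and define

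$$S=\begin{pmatrix}s_1&0\\0&s_2\end{pmatrix},\qquad T_\pm=\begin{pmatrix}1&\pm1/2\\ \pm1/2&1\end{pmatrix},\qquad S_\pm=T_\pm(S-\varepsilon T_\pm^{-1})T_\pm .$$

Since $I/2\le T_\pm\le3I/2$, we have $aI\le S_\pm\le bI$. The positive definite matrices $C_\pm=S^{1/2}T_\pm S^{1/2}-\varepsilon I$ satisfy $C_\pm^2+\varepsilon C_\pm=S^{1/2}S_\pm S^{1/2}$, and their average is $S-\varepsilon I$. Thus $S$ solves (2).

Let $e=(0,1)^\top$, $g_\pm=N(0,S_\pm)$ and $p_\pm=N(S_\pm e,S_\pm)$. Put $z:=e^\top S_\pm e=s_1/4+s_2-\varepsilon\ge b/9$. Then $\mathrm{KL}(p_\pm\|g_\pm)=z/2$. The off-diagonal entries of $S_+$ and $S_-$ cancel, so $\overline p=N(ze,S)$ and $\mathrm{KL}(\overline p\|g_B)=z^2/(2s_2)$. It follows that $K^\star\ge z/s_2\ge b/(36(a+\varepsilon))$.

For the last claim, take $N=d=1$ and $r_1=g_1=N(0,b)$, and obtain $p_1$ by rounding $g_1$ to the grid $8\sqrt\varepsilon\,\mathbb Z$. Then $W_2^2(p_1,r_1)\le8\gamma$. The set of points within $2\sqrt\varepsilon$ of the grid has probability greater than $0.95$ under $\overline p=p_1*k$. This set is periodic and fills half of each period, so its probability under $g_B$ tends to $1/2$ as $\gamma\to0$. Pinsker's inequality gives $\mathrm{KL}(\overline p\|g_B)\ge0.4$ for small $\gamma$, and hence $K_2\ge1/(20\gamma)$. □

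## 5 Concluding remarks

The Gaussian formula for the regularized barycenter is the zero-error case of an inequality that holds for all forecasts with finite second moments. The constants are explicit and do not grow with the number of variables or forecasters.

Our results concern the barycenter itself, and add nothing to the recursion that Cumings-Menon and Shin (2020) give for computing $S_B$. We do not know whether the power of $\kappa$ in the Wasserstein term of (4) is optimal. It would also be useful to allow non-Gaussian benchmarks, for which the decomposition into independent coordinates used below is unavailable.

## Appendix

We use the following standard facts.

**(F1)** KL divergence from a fixed probability measure has weakly compact sublevel sets, is convex, and is strictly convex where finite. It satisfies the chain rule, with values in $[0,\infty]$, and the inequality $\int h\,dr\le\mathrm{KL}(r\|m)+\log\int e^h\,dm$ (Dupuis and Ellis, 1997).

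**(F2)** If $g=N(m,\Sigma)$ and $r$ has mean $m_r$, then

$$\tfrac12\big|\Sigma^{-1/2}(m_r-m)\big|^2\le\mathrm{KL}(r\|g)\le\tfrac12\int\big|\Sigma^{1/2}\nabla\log(r/g)\big|^2dr .$$

The first inequality is (F1) with $h$ linear. The second, in which $r$ is a smooth positive density, is the logarithmic Sobolev inequality of Gross (1975).

**(F3)** For $q,p\in\mathcal P_2$, the minimizer of $\int|x-y|^2d\varphi+\gamma\mathrm{KL}(\varphi\|q\otimes p)$ over $\Omega(q,p)$ has density $\exp(\alpha(x)+\beta(y)-|x-y|^2/\gamma)$ with respect to $q\otimes p$, for some real-valued measurable $\alpha,\beta$ (Nutz, 2021, Theorem 4.2).

**(F4)** If the Laplace transform of a nonzero positive measure on $\mathbb R^d$ is finite almost everywhere, then by convexity it is finite everywhere. It is then smooth and can be differentiated under the integral. Also, a smooth probability density $r$ with integrable gradient satisfies $\int\nabla r=0$.

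We begin by justifying the usual first-order conditions under second moments alone.

**Lemma 1:** *Problem (1) has a unique solution $\overline p$. It belongs to $\mathcal P_2$, has a smooth positive density, and has mean $\sum_i\lambda_i\int y\,dp_i$. The optimal couplings have the form*

$$\varphi_i(dx,dy)=e^{x\cdot y/\varepsilon-\psi_i(x)}\,dx\,\nu_i(dy),$$

*where $\nu_i$ is $\sigma$-finite, $\psi_i$ is smooth, $\nabla\psi_i\in L^2(\overline p)$, and $\sum_i\lambda_i\nabla\psi_i(x)=x/\varepsilon$.*

**Proof:** Minimize $J=\sum_i\lambda_i\mathrm{KL}(\varphi_i\|R_i)$ over tuples of probability measures with second marginals $p_i$ and a common first marginal. This set is convex and weakly closed, and $J$ is finite at $\varphi_i=N(0,I)\otimes p_i$. By (F1) there is a unique minimizing tuple. Each finite inner infimum in (1) is also attained, so the common marginal $q$ of this tuple is the unique solution of (1).

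By (F1) with $h=|x-y|^2/(4\varepsilon)$, we have $q\in\mathcal P_2$. Since $\mathrm{KL}(q\|p_1*k)<\infty$ and $p_1*k$ is bounded, $q$ has a density with $(\log q)^+\in L^1(q)$. The finite second moment gives $(\log q)^-\in L^1(q)$.

Suppose $q$ vanishes on a bounded set of positive Lebesgue measure, and let $m$ be uniform on that set. Replace each $\varphi_i$ by $(1-t)\varphi_i+t\,m\otimes p_i$. The two components are mutually singular, so $J$ changes by $t\log t+O(t)$, which is negative for small $t>0$. Hence $q>0$ almost everywhere.

On $\Omega(q,p_i)$, the function $\gamma\mathrm{KL}(\cdot\|R_i)$ differs from the objective in (F3) by a finite constant. Therefore $d\varphi_i/dR_i=e^{\alpha_i(x)+\beta_i(y)}$ for some real-valued $\alpha_i,\beta_i$.

Let $G_n=\{x:|x|\le n,\ \max_i|\alpha_i(x)|\le n\}$. Choose bounded sets $H_i$ with $p_i(H_i)>0$ on which $\beta_i$ is bounded. Let $\zeta$ be bounded, vanish outside $G_n$, and satisfy $\int\zeta\,dx=0$. The density of $\varphi_i$ with respect to $dx\otimes p_i$ is bounded above and away from zero on $G_n\times H_i$. Hence the measures $\varphi_i+t\,\zeta(x)dx\otimes p_i(\cdot\mid H_i)$ form a feasible tuple for small $|t|$. Differentiating $J$ at $t=0$ gives $\int\zeta\sum_i\lambda_i\alpha_i\,dx=0$.

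Thus $\sum_i\lambda_i\alpha_i$ is constant almost everywhere on each $G_n$, and so on $\mathbb R^d$. We move this constant into the $\beta_i$. Setting $\psi_i=|x|^2/(2\varepsilon)-\alpha_i$ then gives the stated form of $\varphi_i$, with $\sum_i\lambda_i\psi_i=|x|^2/(2\varepsilon)$.

Finally, let $\Lambda_i(x)=\log\int e^{x\cdot y/\varepsilon}\nu_i(dy)$. Almost everywhere,

$$\log q=\Lambda_i-\psi_i,\qquad\text{and so}\qquad\log q=\sum_i\lambda_i\Lambda_i-\frac{|x|^2}{2\varepsilon}.$$

By (F4), each $\Lambda_i$ is smooth, so $\log q$ and $\psi_i$ have smooth versions. Moreover, $\varepsilon\nabla\Lambda_i(x)=E_{\varphi_i}[y\mid x]$ belongs to $L^2(q)$, and hence so do $\nabla\log q$ and $\nabla\psi_i$. The identity $\int\nabla\log q\,dq=0$ from (F4) gives the mean. □

The next two lemmas concern a single coupling. Fix $n_1,\dots,n_d>0$. Let $\rho$ be the Gaussian law under which

$$X\sim N(0,I),\qquad Y\mid X\sim N\big(X,\mathrm{diag}(n_1,\dots,n_d)\big).$$

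We also write $\rho$ for its marginal and conditional densities. Call a probability measure $\varphi$ with finite second moments *admissible* if

$$\varphi(dx,dy)=f(x)\rho(x,y)\,dx\,\nu(dy),$$

where $f$ is smooth and positive, $\nu$ is $\sigma$-finite, and $u:=\nabla\log f(X)$ is square integrable under $\varphi$.

All expectations below are under $\varphi$. The density of $X$ is $q(x)=\rho(x)f(x)\int\rho(y\mid x)\nu(dy)$. By (F4),

$$v:=\nabla\log\frac{q}{\rho}(X)=u+w,\qquad\text{where}\quad w_j:=\frac{E[Y_j-X_j\mid X]}{n_j}.$$

These vectors are square integrable, and we put $\ell_j:=E[u_jv_j]$.

For groups of variables $\xi,\xi',\xi''$, let $D(\xi)$ be the KL divergence of the law of $\xi$ under $\varphi$ from its law under $\rho$. Let $D(\xi\mid\xi')$ be the expected divergence between the corresponding conditional laws. If $\xi$ and $\xi''$ are independent given $\xi'$ under $\rho$, convexity gives

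$$D(\xi\mid\xi')\le D(\xi\mid\xi',\xi'').\tag{A.1}$$

Equality holds if they are also independent given $\xi'$ under $\varphi$.

**Lemma 2:** *If $\varphi$ is admissible, then for every $A\subset\{1,\dots,d\}$,*

$$D(X_A,Y_{A^c})+\sum_{j\in A}n_j\left(\tfrac12Ev_j^2-\ell_j\right)\le D(Y).$$

**Proof:** Applying the chain rule to $(X_A,Y)$ in two ways gives

$$D(X_A,Y_{A^c})+D(Y_A\mid X_A,Y_{A^c})=D(Y)+D(X_A\mid Y).\tag{A.2}$$

Given $(X_{A^c},Y)$, the density of $X_A$ is proportional to $f(x_A,X_{A^c})\rho(x_A\mid Y_A)$. The Gaussian factor has independent coordinates with variances $n_j/(1+n_j)\le n_j$. By (A.1) and the upper bound in (F2),

$$D(X_A\mid Y)\le D(X_A\mid X_{A^c},Y)\le\tfrac12\sum_{j\in A}n_jEu_j^2 .$$

Given $(X_A,Y)$, the density of $X_{A^c}$ is proportional to $f(X_A,x_{A^c})\rho(x_{A^c}\mid Y_{A^c})$, which does not involve $Y_A$. Hence $X_{A^c}$ and $Y_A$ are independent given $(X_A,Y_{A^c})$, under both $\varphi$ and $\rho$. By (A.1), its equality case, and the lower bound in (F2),

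$$D(Y_A\mid X_A,Y_{A^c})=D(Y_A\mid X,Y_{A^c})\ge D(Y_A\mid X)\ge\tfrac12\sum_{j\in A}n_jEw_j^2 .$$

Substitute these two bounds into (A.2) and use $w_j^2-u_j^2=v_j^2-2u_jv_j$. □

Lemma 2 is uninformative when $Y$ is discrete. The next lemma replaces $Y$ by a nearby random vector. Write $L^\pm:=\sum_jn_j\ell_j^\pm$, where $\ell_j^\pm=\max(\pm\ell_j,0)$.

**Lemma 3:** *Let $\varphi$ be admissible, let $\eta\in(0,1)$, and put $s=1-\eta$. Let $Y'$ be a square integrable random vector coupled with $Y$, and let $D(Y')$ be the KL divergence of its law from the $Y$-marginal of $\rho$. Define*

$$B:=D(Y')+\frac1{2\eta}\sum_j\frac{E(Y_j-Y'_j)^2}{n_j}.$$

*Then*

$$sL^-\le B+\eta L^+\qquad\text{and}\qquad D(X)\le B+L^+-sL^- .$$

**Proof:** We may assume $B<\infty$. Extend $\rho$ to a Gaussian Markov chain $X\to Z\to Y$ whose two independent increments have coordinate variances $sn_j$ and $\eta n_j$. Extend $\varphi$ to $f(x)\rho(x,z,y)\,dx\,dz\,\nu(dy)$. Under this law, $X$ and $Y$ are independent given $Z$. Given $(X,Y)$, the vector $Z$ is Gaussian with mean $\eta X+sY$ and coordinate variances $s\eta n_j$. Draw $Y'$ from its conditional law given $Y$, independently of $(X,Z)$.

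The law of $(X,Z)$ is admissible for the variances $sn_j$, with the same $f$, $u$ and $v$. Lemma 2, applied with $A=\{j:\ell_j<0\}$ and then with $A=\{1,\dots,d\}$, gives

$$sL^-\le D(Z)\qquad\text{and}\qquad D(X)\le D(Z)+s(L^+-L^-).$$

It therefore suffices to prove

$$D(Z)\le B+\eta L^+.\tag{A.3}$$

Let $F(z)=\int f(x)\rho(x\mid z)\,dx$. It is finite almost everywhere because $\varphi$ has finite mass, so it is smooth by (F4). Define

$$\tilde u:=\nabla\log F(Z),\qquad\tilde w_j:=\frac{E[Y_j-Z_j\mid Z]}{\eta n_j},\qquad\sigma_j:=1+sn_j .$$

The Gaussian $\rho(x\mid z)$ has coordinate means $z_j/\sigma_j$, so $\partial_{z_j}\rho(x\mid z)=-\sigma_j^{-1}\partial_{x_j}\rho(x\mid z)$. The density of $X$ given $Z=z$ is $f(x)\rho(x\mid z)/F(z)$. Its gradient is integrable for almost every $z$, since $u$ and $X$ are integrable. Applying (F4) to this density gives

$$\tilde u_j=E[u_j\mid Z]/\sigma_j .$$

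Conditional independence and the identity $E[Y-Z\mid X,Y]=\eta(Y-X)$ give

$$E[u_j\tilde w_j]=\frac{E[u_j(Y_j-Z_j)]}{\eta n_j}=E[u_jw_j].$$

By Jensen's inequality and $\sigma_j\ge1$, it follows that

$$E[\tilde u_j(\tilde u_j+\tilde w_j)]\le\frac{Eu_j^2}{\sigma_j^2}+\frac{E[u_jw_j]}{\sigma_j}\le\frac{\ell_j}{\sigma_j}\le\ell_j^+.\tag{A.4}$$

Now compare the law of $(Z,Y')$ with the law of $(Z,Y)$ under $\rho$. The chain rule gives

$$D(Z)+D(Y'\mid Z)=D(Y')+D(Z\mid Y').\tag{A.5}$$

Put $\Delta_j=(Y_j-Y_j')/(\eta n_j)$ and $\overline\Delta_j=E[\Delta_j\mid Z]$. Given $(Y,Y')$, the density of $Z$ is proportional to $F(z)\rho(z\mid Y)$. The logarithm of its ratio to $\rho(z\mid Y')$ has gradient $\nabla\log F(z)+\Delta$. Also, $\rho(z\mid Y')$ has independent coordinates with variances at most $\eta n_j$. Convexity and the upper bound in (F2) therefore give

$$D(Z\mid Y')\le\frac\eta2\sum_jn_jE(\tilde u_j+\Delta_j)^2 .$$

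The lower bound in (F2) gives

$$D(Y'\mid Z)\ge\frac\eta2\sum_jn_jE(\tilde w_j-\overline\Delta_j)^2 .$$

Since $E[\tilde u_j\Delta_j]=E[\tilde u_j\overline\Delta_j]$, expanding the squares shows that

$$E(\tilde u_j+\Delta_j)^2-E(\tilde w_j-\overline\Delta_j)^2=E\Delta_j^2+2E[\tilde u_j(\tilde u_j+\tilde w_j)]-E(\tilde u_j+\tilde w_j-\overline\Delta_j)^2 .$$

By (A.4), this is at most $E\Delta_j^2+2\ell_j^+$. Substituting into (A.5) proves (A.3). □

We can now prove the main theorem, in the following stronger form.

**Theorem 1 (stronger form):** *Under the assumptions of Theorem 1, all of its conclusions hold. Moreover, the smallest and largest eigenvalues $c_i^-$ and $c_i^+$ of $C_i(S_B)$ lie in $[a,b]$, and*

$$\Big(\sum_i\lambda_ic_i^-\Big)\mathrm{KL}(\overline p\|g_B)+\frac\varepsilon2\int\Big|S_B^{1/2}\nabla\log\frac{\overline p}{g_B}\Big|^2d\overline p\;\le\;\sum_i\lambda_ic_i^+\,\mathrm{KL}(p_i\|g_i).\tag{A.6}$$

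**Proof:** Existence, uniqueness, smoothness and the formula for the mean are in Lemma 1.

*Eigenvalue bounds.* We adapt the fixed point argument of del Barrio and Loubes (2020). If $(a+\varepsilon)I\le S\le(b+\varepsilon)I$, then the eigenvalues of $S^{1/2}S_iS^{1/2}$ lie in $[a(a+\varepsilon),b(b+\varepsilon)]$, so those of $C_i(S)$ lie in $[a,b]$. Thus $S\mapsto\varepsilon I+\sum_i\lambda_iC_i(S)$ maps this compact convex set into itself. By Brouwer's theorem, the set contains the unique solution $S_B$ of (2). Write $C_i=C_i(S_B)$ and $M_i:=S_B^{-1/2}C_iS_B^{-1/2}$. Then

$$aI\le C_i\le bI,\qquad M_i^{-1}\le\frac{b+\varepsilon}{a}I,\qquad M_iS_BM_i+\varepsilon M_i=S_i.\tag{A.7}$$

*Gaussian couplings.* Let $\rho_i$ be the law under which $x\sim g_B$ and $y\mid x\sim N(\mu_i+M_i(x-\mu_B),\varepsilon M_i)$. By (A.7), its second marginal is $g_i$. Its density is $e^{x\cdot y/\varepsilon-\psi_i^0(x)}$ times a positive function of $y$, where

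$$\varepsilon\nabla\psi_i^0(x)=\mu_i+(M_i+\varepsilon S_B^{-1})(x-\mu_B).$$

Eqn (2) says that $\sum_i\lambda_i(M_i+\varepsilon S_B^{-1})=I$. Hence $\sum_i\lambda_i\nabla\psi_i^0(x)=x/\varepsilon$. By Lemma 1, the functions $f_i:=e^{\psi_i^0-\psi_i}$ satisfy

$$\sum_i\lambda_i\nabla\log f_i=0.\tag{A.8}$$

*Change of coordinates.* Choose an orthogonal matrix $O_i$ with $O_iC_iO_i^\top=\mathrm{diag}(c_{i1},\dots,c_{id})$, and set

$$X=O_iS_B^{-1/2}(x-\mu_B),\qquad Y=O_iS_B^{-1/2}M_i^{-1}(y-\mu_i).$$

Under $\rho_i$, we have $X\sim N(0,I)$ and $Y\mid X\sim N(X,\varepsilon O_iC_i^{-1}O_i^\top)$. By Lemma 1, $\varphi_i$ is admissible in these coordinates, with $n_j=\varepsilon/c_{ij}$ and

$$u=O_iS_B^{1/2}\nabla\log f_i,\qquad v=O_iS_B^{1/2}\nabla\log(\overline p/g_B).$$

KL divergence is invariant under these maps, so $D(X)=\mathrm{KL}(\overline p\|g_B)$ and $D(Y)=\mathrm{KL}(p_i\|g_i)$. The finite number $\mathcal I:=E|v|^2$ is the integral in (A.6) and does not depend on $i$. Write $\ell_{ij}$ for the value of $\ell_j$ under $\varphi_i$. The rotation $O_i$ cancels in the inner product $u\cdot v$, so (A.8) gives

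$$\sum_i\lambda_i\sum_j\ell_{ij}=\int\Big(\sum_i\lambda_i\nabla\log f_i\Big)^{\!\top}S_B\,\nabla\log\frac{\overline p}{g_B}\,d\overline p=0.\tag{A.9}$$

*Proof of (A.6) and (3).* For $0<t<c_i^+$, apply Lemma 2 to $\varphi_i$ with $A=\{j:c_{ij}>t\}$. If $t<c_i^-$, the first term in that lemma is $D(X)$. Otherwise we bound it below by zero. Now integrate over $t$. Coordinate $j$ belongs to $A$ on an interval of length $c_{ij}$, and $c_{ij}n_j=\varepsilon$, so

$$c_i^-\,\mathrm{KL}(\overline p\|g_B)+\frac\varepsilon2\mathcal I-\varepsilon\sum_j\ell_{ij}\le c_i^+\,\mathrm{KL}(p_i\|g_i).$$

Averaging with weights $\lambda_i$ and using (A.9) gives (A.6). By (F2), $\mathcal I\ge2\,\mathrm{KL}(\overline p\|g_B)$. Together with $c_i^-\ge a$ and $c_i^+\le b$, this gives (3).

*Proof of (4).* Let $(y,y')$ be a $W_2$-optimal coupling of $p_i$ and $r_i$, and obtain $Y'$ from $y'$ by the affine map that sends $y$ to $Y$. Apply Lemma 3 to each $\varphi_i$ with $\eta=1/(2\kappa+1)$, so that $s=2\kappa\eta$. Denote the resulting quantities by $B_i$ and $L_i^\pm$. By (A.7) and $2\kappa+1\le3\kappa$,

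$$\begin{aligned}B_i&=\mathrm{KL}(r_i\|g_i)+\frac{2\kappa+1}{2\varepsilon}E\big[(y-y')^\top M_i^{-1}(y-y')\big]\\&\le\mathrm{KL}(r_i\|g_i)+3\kappa^2\Big(\frac1\gamma+\frac1{2b}\Big)W_2^2(p_i,r_i).\end{aligned}\tag{A.10}$$

Let $\overline B$ and $\overline L^\pm$ be the averages with weights $\lambda_i$. Since $\varepsilon=c_{ij}n_j$, we have $\varepsilon\sum_j\ell_{ij}\ge aL_i^+-bL_i^-$. Eqn (A.9) therefore implies $\overline L^+\le\kappa\overline L^-$.

The first inequality of Lemma 3 now gives

$$\kappa\eta\,\overline L^-=(s-\kappa\eta)\overline L^-\le\overline B.$$

Since $\kappa-s=(2\kappa-1)\kappa\eta$, the second inequality gives

$$\mathrm{KL}(\overline p\|g_B)\le\overline B+(\kappa-s)\overline L^-\le2\kappa\overline B .$$

Combining this with (A.10) proves (4). □
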